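# EXISTENCE AND NONEXISTENCE OF BEST ALLOCATION SCHEDULES UNDER SEVERAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=[0,1]^n$, and let $b:[0,1]\to[0,1]$ be increasing and right-continuous with $b(0)=0$. For $q:X\to[0,1]$, put $E(q)=\int_X f(x)b(q(x))\,dx$ and $C_j(q)=\int_X a_j(x)q(x)\,dx$ for $j=1,\dots,k$. Among increasing families $(\eta_t)$ whose costs stay within an increasing budget $B(t)$, one which maximizes $\int_0^1E(\eta_t)\,dt$ is called a *best schedule*. For $k=1$, a theorem of Stone yields a best schedule whether or not $b$ is concave. It is shown that for $n=1$, $k\ge2$ and every nonconcave $b$, there are a budget and a nonempty $C^2$-open set of positive data $(f,a_1,\dots,a_k)$ for which no best schedule exists. For $n\ge2$, a best schedule is shown to exist for all $k$, $b$ and $B$, provided that the data are positive and real analytic and no nontrivial linear combination of them vanishes with its gradient on a hypersurface. For integer $r$, nonexistence can occur on a nonempty $C^r$-open set of positive data exactly when $b$ is not concave, $k\ge2$, $n=1$ and $r\ge2$.

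## 1. Introduction

This paper examines how much of Stone's existence theorem for allocation schedules [16, Theorem 4.3] survives when there is more than one constraint.

The question comes from search theory. A stationary target has probability density $f$ on $X$. Effort density $y$ at its location detects it with probability $b(y)$, and a unit of effort at $x$ consumes $a_j(x)$ units of resource $j$. By time $t$, the amount $B_j(t)$ of that resource has been made available. If $\eta(x,t)$ is the effort accumulated at $x$ by time $t$, the problem is to maximize

$$P(\eta)=\int_0^1\!\!\int_X f(x)\,b(\eta(x,t))\,dx\,dt\quad\text{subject to}\quad\int_Xa_j(x)\eta(x,t)\,dx\le B_j(t)\ \text{ for all } j,t. \tag{1.1}$$

Here $P$ is the probability of detection before a uniformly distributed deadline. Equivalently, $1-P$ is the mean of the detection time truncated at $1$.

For one resource, Stone [16], extending work of Arkin [1], obtained a *uniformly optimal* schedule, that is, one which is optimal at every time. Such a schedule solves (1.1), and no concavity of $b$ is needed. Stone also considered simultaneous limits on time and money. His Example 3.3 shows that with two constraints, optimal increments need not add up to an optimal allocation. This suggests that one must compromise between early and late detection, but it leaves open whether a best compromise exists. If only finitely many times mattered, existence for every $k$ would follow from Lyapunov's theorem in the form given by Blackwell [2].

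Theorem 3.2 shows that with a continuum of times a best compromise need not exist. The failure occurs on an interval, with one time constraint and one fixed sum of money, for *every* nonconcave $b$. It persists under all sufficiently small $C^2$ changes of the data. Thus the concavity which Stone's theorem dispenses with becomes necessary for a general existence theorem as soon as one scalar constraint is added. For a threshold detection function, Example 3.3 gives a lower bound, of the exact order $N^{-2}$, on the loss incurred by searching only $N$ intervals. Example 3.4 shows nonexistence with two identical linear budgets.

Section 4 shows that Theorem 3.2 cannot be improved in dimension or in smoothness. Theorem 4.3 proves existence, for any number of constraints, for analytic data on $[0,1]^n$, $n\ge2$, under an explicit nondegeneracy condition. That condition holds for generic polynomials of sufficiently high degree. Corollary 4.6 lists exactly the cases in which nonexistence can be stable.

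The closest earlier work concerns the removal of randomization. Dvoretzky, Wald and Wolfowitz [6] showed that it can be removed on a nonatomic space when there are finitely many measures and actions. With a continuum of actions this fails on Lebesgue space; see Loeb and Sun [13]. Such counterexamples prescribe distributions exactly, and Example 4.7 adapts the idea to schedules. Theorem 3.2 differs from them in being stable and in covering every nonconcave $b$.

Problem (1.1) also resembles the simultaneous transport of several measures from $X$ to the time axis. Wang and Zhang [17] show that the deterministic and randomized infima in simultaneous transport agree under joint nonatomicity. That hypothesis fails when $a/f$ is one-to-one, a case which Theorem 4.3 allows. Chiappori, McCann and Pass [3] construct optimal maps from several dimensions to one, for a single measure, under a nestedness condition. Techniques taken from elsewhere are credited where they are used.

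## 2. Definitions and the relaxed problem

Throughout, $X=[0,1]^n$, $|A|$ is the Lebesgue measure of a set $A$, and $\{x\}$ is the fractional part of a number $x$. "Increasing" and "decreasing" are meant in the weak sense, and vector inequalities hold componentwise.

A *detection function* is an increasing, right-continuous $b:[0,1]\to[0,1]$ with $b(0)=0$. The *data* are a vector $u=(f,a)=(f,a_1,\dots,a_k)$ of bounded Borel functions on $X$ which are positive a.e. For an integer $r\ge0$, let $\mathscr D^r$ be the set of data of class $C^r$ which are positive everywhere on $X$, with the $C^r$ topology. A *budget* is an increasing $B:(0,1]\to(0,\infty)^k$. For Borel $q:X\to[0,1]$, let

$$E(q)=\int_Xf\,b(q)\,dx,\qquad C(q)=\int_Xa\,q\,dx .$$

A *schedule* is a Borel function $\eta:X\times(0,1]\to[0,1]$ which is increasing in $t$. Write $\eta_t=\eta(\cdot,t)$. The schedule is *admissible* if $C(\eta_t)\le B(t)$ for all $t$, and *best* if it maximizes $P(\eta)=\int_0^1E(\eta_t)\,dt$ among admissible schedules.

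Passing to left limits in $t$ preserves admissibility and changes $\eta$ only on a null set. We therefore take schedules to be left-continuous. Define $\tau(x,y)=\inf\{t:\eta(x,t)>y\}$, with $\tau(x,y)=1$ if there is no such $t$. Then

$$\eta(x,t)>y\iff\tau(x,y)<t. \tag{2.1}$$

Let $\bar b$ be the least concave majorant of $b$, let $\beta$ be its right derivative, and let $F=\{y:b(y)=\bar b(y)\}$. Since $b$ is increasing and upper semicontinuous, $\bar b$ is increasing and continuous, and $F$ is closed and contains $0$ and $1$. A component of $[0,1]\setminus F$ is called a *gap*. On each gap $\bar b$ is affine. Its slope there is positive, since $b$ is increasing and equals $\bar b$ at the left endpoint. There is a gap if and only if $b$ is not concave. Define $\bar E$ and $\bar P$ by putting $\bar b$ in place of $b$.

We use the multiplier theorem in the following form [14, §8.3]. Suppose that a concave function on a convex set has a finite supremum under finitely many affine inequality constraints, and that some point satisfies all the constraints strictly. Then there are nonnegative multipliers for which the Lagrangian has the same supremum over the whole convex set.

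**LEMMA 2.1.** *The admissible schedules maximizing $\bar P$ form a nonempty, convex, weakly compact subset $\mathscr M$ of $L^2(X\times(0,1])$. Moreover, $\sup P=\max\bar P$ over admissible schedules. Hence an admissible $\eta$ is best if and only if $\eta\in\mathscr M$ and $\eta(x,t)\in F$ a.e.*

*Proof.* The admissible schedules form a bounded convex set. If a sequence of them converges a.e., its lower limit is admissible by Fatou's lemma. The set is therefore closed, and so weakly compact. Since $\bar P$ is concave and norm continuous, it is weakly upper semicontinuous. This proves the first assertion.

For $\omega\in[0,1)$, let $R(y,\omega)=y$ if $y\in F$. If $y$ lies in a gap $(y_0,y_1)$, let $R(y,\omega)=y_1$ when $\omega<(y-y_0)/(y_1-y_0)$, and $R(y,\omega)=y_0$ otherwise. Then $R$ is increasing in $y$, and the $\omega$-averages of $R$ and $b(R)$ are $y$ and $\bar b(y)$.

For Borel $\theta:X\to[0,1]$, the indicator of the set where $\{lx_1\}<\theta(x)$ converges weakly to $\theta$ as $l\to\infty$. This is clear for simple $\theta$, and follows in general by approximation from above and below. Thus $q^{(l)}(x)=R(q(x),\{lx_1\})$ satisfies $C(q^{(l)})\to C(q)$ and $E(q^{(l)})\to\bar E(q)$.

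Take $\eta\in\mathscr M$ and $0<c<1$, and let $q_i=c\,\eta_{i/N}$. Use $0$ on $(0,1/N]$ and $q_i^{(l)}$ on $(i/N,(i+1)/N]$. For large $l$ this is an admissible schedule, and its value under $P$ tends to

$$\frac1N\sum_{i=1}^{N-1}\bar E(q_i)\ \ge\ c\left(\bar P(\eta)-\|f\|_1/N\right).$$

Since $P\le\bar P$, we obtain $\sup P=\max\bar P$. The last assertion follows because $f>0$ a.e. ∎

## 3. Nonexistence of best schedules

In this section $n=1$. We begin with $k=2$ and $B(t)=(2t,M)$, where $M>0$. Suppose that

$$u\in\mathscr D^1,\qquad \rho=f/a_1\ \text{ satisfies }\ \rho'>0,\qquad \int_0^1a_1\,dx\le\tfrac32 . \tag{3.1}$$

Let $\Theta$ be the set of measurable $\theta:[0,1]^2\to[0,1]$ with $\iint a_2(x)\theta(x,y)\,dx\,dy\le M$. For $\theta\in\Theta$ and $s\ge0$, define

$$V_\theta(s)=\iint_{\rho(x)\beta(y)>s}a_1(x)\theta(x,y)\,dx\,dy,$$

$$J(\theta)=\int_0^\infty\left(V_\theta-\tfrac14V_\theta^2\right)ds,\qquad \Psi_\theta(s)=\int_0^s\left(1-\tfrac12V_\theta\right).$$

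Since $\rho$ is one-to-one, $V_\theta$ is continuous. Also $\frac14\le\Psi_\theta'\le1$.

The next lemma eliminates time from the problem. It rests on the familiar rule of applying effort in order of decreasing return per unit cost [15], [16].

**LEMMA 3.1.** *Assume* (3.1). *Then the following hold:*

(a) *If $\eta\in\mathscr M$, then the indicator of $\{(x,y):y<\eta(x,1)\}$ maximizes $J$ on $\Theta$.*

(b) *All maximizers $\theta$ have the same $V_\theta$.*

(c) *A function $\theta\in\Theta$ is a maximizer if and only if there is $\lambda\ge0$ such that $\lambda(M-\iint a_2\theta)=0$ and, almost everywhere,*

$$\theta=1\ \text{ where }\ \Psi_\theta(\rho\beta)>\lambda a_2/a_1,\qquad \theta=0\ \text{ where }\ \Psi_\theta(\rho\beta)<\lambda a_2/a_1 .$$

*Proof.* Observe that $\int_0^\infty V_\theta\,ds=\iint f\beta\theta$, and that $\int_0^1\min(2t,v)\,dt=v-v^2/4$ for $0\le v\le2$.

Let $\eta$ be admissible, and let $\theta_t$ be the indicator of $\{y<\eta(x,t)\}$. Then $\bar E(\eta_t)=\int V_{\theta_t}\,ds$ and $V_{\theta_t}\le\min(2t,V_{\theta_1})$. Hence $\bar P(\eta)\le J(\theta_1)$.

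Conversely, given $\theta\in\Theta$, put

$$s(t)=\inf\{s>0:V_\theta(s)\le2t\},\qquad \eta(x,t)=\int_{\rho(x)\beta(y)>s(t)}\theta(x,y)\,dy .$$

This schedule is admissible. Since $\beta$ is decreasing,

$$\bar E(\eta_t)\ge\iint_{\rho\beta>s(t)}f\beta\theta=\int_0^\infty\min(2t,V_\theta(s))\,ds .$$

Thus $\bar P(\eta)\ge J(\theta)$, and (a) follows.

For $\theta,\theta'\in\Theta$, Fubini's theorem gives

$$J(\theta')-J(\theta)=\iint a_1\Psi_\theta(\rho\beta)(\theta'-\theta)-\tfrac14\int_0^\infty(V_{\theta'}-V_\theta)^2\,ds .$$

As $\Theta$ is convex, $\theta$ is a maximizer if and only if the first term on the right is nonpositive for every $\theta'\in\Theta$. This gives (b). The multiplier theorem, applied to that linear term, gives (c). ∎

**THEOREM 3.2.** *Let $n=1$ and $k\ge2$, and let $b$ be a detection function which is not concave. Then there are a budget $B$ and a nonempty open set $\mathscr U\subset\mathscr D^2$ such that no $u\in\mathscr U$ admits a best schedule. For $k=2$, one may take $B(t)=(2t,M)$ with $M$ constant.*

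*Proof.* It suffices to treat $k=2$, since further constraints with $a_j<1$ and $B_j=1$ are satisfied by every schedule.

Choose $y^*$ in a gap, and let $\sigma$ be the slope of $\bar b$ there. Let $[y_-,y_+]$ be the largest interval on which $\bar b$ has slope $\sigma$, and put

$$\varepsilon=\tfrac12\sigma\operatorname{dist}(y^*,F).$$

*Reference data.* Let $f^0=1+x$ and $a_1^0=1$, and let $\theta^0$ be the indicator of $\{y<y^*\}$. These determine $V^0=V_{\theta^0}$ and $\Psi^0=\Psi_{\theta^0}$, which do not involve $a_2$. Define

$$a_2^0(x)=\Psi^0(\sigma(1+x)),\qquad M=y^*\int_0^1a_2^0\,dx .$$

These data satisfy (3.1). By Lemma 3.1(c) with $\lambda=1$, $\theta^0$ maximizes the corresponding functional $J^0$.

*A second derivative.* For any data satisfying (3.1), the substitution $s=\rho(x)\beta(y)$ for each fixed $y$ shows that $V_\theta$ is locally Lipschitz on $(0,\infty)$, with

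$$-V_\theta'(s)=\int\frac{a_1(\xi)\,\theta(\xi,y)}{\rho'(\xi)\,\beta(y)}\,dy\quad\text{a.e.},\qquad \xi=\rho^{-1}(s/\beta(y)). \tag{3.2}$$

The integral is over those $y$ for which $\rho(0)\le s/\beta(y)\le\rho(1)$. Let $A_\theta(s)$ be the part of it contributed by $y\notin[y_-,y_+]$. If $\rho$ is of class $C^2$, then $\Psi_\theta(\sigma\rho(x))$ has a Lipschitz derivative, and a.e.

$$[\Psi_\theta(\sigma\rho)]''=\frac\sigma2\,a_1\rho'\int_{y_-}^{y_+}\theta(x,y)\,dy+\frac{\sigma^2}2(\rho')^2A_\theta(\sigma\rho)+\sigma\rho''\,\Psi_\theta'(\sigma\rho). \tag{3.3}$$

For the reference data and $\theta^0$, the function $A_\theta$ on $[\sigma,2\sigma]$ is

$$A^0(s)=\int_{\sigma<\beta(y)\le s}\frac{dy}{\beta(y)},$$

which is bounded and increasing. Choose $\sigma<s_1<s_2<2\sigma$ with $\sigma^2(A^0(s_2)-A^0(s_1))<\varepsilon/4$. Choose a compact interval $I$ of positive length on which $s_1<\sigma(1+x)<s_2$, and put

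$$D=\tfrac12\sigma(y^*-y_-)+\tfrac12\sigma^2A^0(s_1).$$

By (3.3), $|(a_2^0)''-D|<\varepsilon/8$ a.e. on a neighborhood of $I$.

*The open sets.* Let $\mathscr U_l$ consist of those $u\in\mathscr D^2$ for which

$$\max\left(\|f-f^0\|_{C^2},\ \|a_1-1\|_{C^2},\ \|a_2-a_2^0\|_\infty\right)<1/l,\qquad \max_I|(a_2/a_1)''-D|<\varepsilon/4 .$$

This set is open, and mollifying $a_2^0$ shows that it is nonempty. For large $l$ its members satisfy (3.1). We show that some $\mathscr U_l$ has the required property.

Suppose instead that for each large $l$, some $u^l\in\mathscr U_l$ has a best schedule $\eta^l$. By Lemma 2.1, left continuity and the closedness of $F$, the function $q^l=\eta^l(\cdot,1)$ has values in $F$ a.e. By Lemma 3.1, the indicator $\theta^l$ of $\{y<q^l(x)\}$ maximizes the functional $J^l$ belonging to $u^l$. Let $\rho^l,V^l,\Psi^l,A^l$ and $\lambda_l$ be the associated objects.

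*Convergence.* Pass to a subsequence along which $\theta^l$ converges weakly to some $\theta$. Then $\theta$ is feasible for the reference data. For each $s>0$, the functions $a_1^l1_{\{\rho^l\beta>s\}}$ converge boundedly a.e. Hence $V^l(s)\to V_\theta(s)$, the limit being computed with the reference data. Also $V^l(s)\le2|\{y:3\beta(y)>s\}|$, and this bound is integrable in $s$. Therefore $J^l(\theta^l)\to J^0(\theta)$.

For $0<c<1$, the function $c\theta^0$ is feasible for $u^l$ when $l$ is large, and $J^l(c\theta^0)\to J^0(c\theta^0)$. Letting $c\to1$ shows that $\theta$ maximizes $J^0$. By Lemma 3.1(b), $V_\theta=V^0$. Consequently $\Psi^l\to\Psi^0$ uniformly.

Next, $\lambda_l\to1$. Indeed, let $\delta>0$. If $\lambda_l\ge1+\delta$ and $l$ is large, Lemma 3.1(c) gives $\theta^l=0$ a.e. for $y>y_-$. Then $\iint a_2^l\theta^l\le y_-\int a_2^l<M$, which contradicts $\lambda_l>0$. If $\lambda_l\le1-\delta$ and $l$ is large, then $\theta^l=1$ a.e. for $y<y_+$. Then $\iint a_2^l\theta^l\ge y_+\int a_2^l>M$, which is impossible. It follows that

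$$H_l:=\Psi^l(\sigma\rho^l)-\lambda_la_2^l/a_1^l\ \longrightarrow\ 0\quad\text{uniformly on }[0,1]. \tag{3.4}$$

Fix $\delta>0$. By (3.4), Lemma 3.1(c) and $(\Psi^l)'\ge\frac14$, for large $l$ we have $\theta^l=1$ a.e. where $\beta\ge\sigma+\delta$, and $\theta^l=0$ a.e. where $\beta\le\sigma-\delta$.

Consider (3.2) at $s=\sigma\rho^l(x)$ with $x\in I$. The $y$ with $0<|\beta(y)-\sigma|<\delta$ contribute at most a constant times their measure, and that measure tends to $0$ with $\delta$. A $y$ with $\beta(y)>\sigma$ is in the range of integration exactly when $\beta(y)\le s/\rho^l(0)$, and $s/\rho^l(0)\in[s_1,s_2]$ for large $l$. Finally, $a_1^l/(\rho^l)'\to1$ uniformly. Thus, uniformly for a.e. $x\in I$,

$$A^0(s_1)-o(1)\le A^l(\sigma\rho^l(x))\le A^0(s_2)+o(1).$$

*The contradiction.* Let $\tilde q^l(x)$ be the point of $[y_-,y_+]$ nearest to $q^l(x)$. The integral in (3.3) equals $\tilde q^l-y_-$. Hence for large $l$,

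$$\left|H_l''-\tfrac12\sigma(\tilde q^l-y^*)\right|\le\varepsilon/8+\varepsilon/4+o(1)\le\varepsilon/2\quad\text{a.e. on } I. \tag{3.5}$$

Since $q^l\in F$, the point $\tilde q^l$ lies outside the gap containing $y^*$. So $\frac12\sigma|\tilde q^l-y^*|\ge\varepsilon$, and $|H_l''|\ge\varepsilon/2$ a.e. on $I$. But $H_l'$ is Lipschitz, so $H_l''=0$ a.e. on the zero set of $H_l$. That zero set is therefore null in $I$.

By Lemma 3.1(c), $\tilde q^l=y_+$ a.e. where $H_l>0$, and $\tilde q^l=y_-$ a.e. where $H_l<0$. Thus (3.5) gives $(\operatorname{sgn}H_l)H_l''\ge\varepsilon/2$ a.e. on $I$. Let $\delta\to0$ in

$$\left(\sqrt{H_l^2+\delta^2}\right)''\ \ge\ \frac{H_lH_l''}{\sqrt{H_l^2+\delta^2}} .$$

We obtain $|H_l|''\ge\varepsilon/2$ in the sense of distributions, so $|H_l|-\varepsilon x^2/4$ is convex on $I$. Comparing the midpoint of $I$ with its endpoints gives $\max_I|H_l|\ge\varepsilon|I|^2/16$. This contradicts (3.4). ∎

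In particular, $\mathscr U$ contains polynomial data. The following examples use the *threshold* detection function: $b(y)=0$ for $y<1$ and $b(1)=1$. For this function, $\bar b(y)=y$ and $F$ consists of $0$ and $1$.

*Example* 3.3. Let $f(x)=2x$, $a_1(x)=1$, $a_2(x)=x^2$ and $B(t)=(t/2,\,1/6)$. For an admissible $\eta$, let

$$S=\{x:\eta(x,1)=1\},\qquad \xi(t)=\inf\{x\in[0,1]:|S\cap(x,1]|\le t/2\}.$$

By rearrangement, $E(\eta_t)\le\int_0^t\xi$ and $\int_0^1\xi^2\,dt=2\int_Sx^2\,dx\le\frac13$. Therefore

$$P(\eta)\le\int_0^1(1-t)\xi(t)\,dt\le\frac13-\frac12\int_0^1(\xi(t)-1+t)^2\,dt. \tag{3.6}$$

The value $\frac13$ would require $|S\cap(x,1]|=(1-x)/2$ for all $x$, contrary to the Lebesgue density theorem.

Suppose that $S$ is a union of at most $N$ intervals. Then $[0,1]$ splits into at most $N+1$ intervals, on each of which $\xi$ is affine with slope $-\frac12$ or $0$. Such an interval of length $\ell$ contributes at least $\ell^3/48$ to the last integral in (3.6). Hence

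$$P(\eta)\le\frac13-\frac1{96(N+1)^2}.$$

On the other hand, divide $X$ into $N$ equal intervals and search their middle halves from right to left at rate $\frac12$. This is admissible, by the convexity of $x^2$, and gives $P=\frac13-\frac1{24N^2}$. Thus the supremum is $\frac13$, it is not attained, and the least loss with $N$ intervals has order $N^{-2}$.

*Example* 3.4. Nonexistence does not require the budgets to grow at different rates. Let $B_1(t)=B_2(t)=3t/4$, $a_1=1$ and $h=\frac12-\frac23x$. Let

$$(f,a_2)=\begin{cases}(\frac43,\frac79),&0\le x\le\frac14,\\[2pt] (1+h,\ 1+h+\frac32h^2),&\frac14<x<\frac34,\\[2pt] (1,1),&\frac34\le x\le1.\end{cases}$$

Put $\nu(t)=(\min(\frac43,\frac53-t),\,0)$ for $t<\frac23$, and $\nu(t)=(0,1)$ for $t\ge\frac23$. Let $L(x,s)=\int_s^1(f(x)-\nu(t)\cdot a(x))\,dt$. By (2.1),

$$\bar P(\eta)=\int_0^1\nu\cdot B\,dt+\iint L(x,\tau(x,y))\,dx\,dy-\int_0^1\nu\cdot(B-C(\eta_t))\,dt. \tag{3.7}$$

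On the three pieces of $X$, the maximizers of $L(x,\cdot)$ are, respectively, the interval $[0,\frac13]$, the two points $\frac23-h$ and $1$, and the interval $[\frac23,1]$.

Consider the following schedule. It searches the first piece at constant rate during $[0,\frac13]$. It gives effort $\frac12$ to each $x$ of the middle piece at time $\frac23-h$. It searches the last piece at constant rate during $[\frac23,1]$.

For this schedule $C_1=B_1$ at all times. On the middle piece $a_2\ge1$, with mean $\frac{11}9$. So $C_2\le B_2$, with equality for $t\ge\frac23$. The schedule is thus admissible, maximizes the second term of (3.7), and makes the third term vanish. Every member of $\mathscr M$ must do the same.

A best schedule would take only the values $0$ and $1$ a.e. The equality $C_1=B_1$ on $(\frac13,\frac23)$ would then force its searched set $S$ to satisfy $|S\cap(\frac14,x)|=\frac12(x-\frac14)$ for $\frac14<x<\frac34$. No measurable set does so.

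## 4. Existence of best schedules

We now show that stable nonexistence is confined to the setting of Theorem 3.2. Lemmas 4.1 and 4.2 prepare for the main result of the section, Theorem 4.3. The first is a pointwise multiplier rule for schedules. Its essential feature is that the multipliers lie on a Lipschitz curve, however large $k$ may be. Coordinates in $\mathbb R^{k+1}$ are numbered $0,\dots,k$.

**LEMMA 4.1.** *Let $u\in\mathscr D^0$ and $\eta\in\mathscr M$, and let $G$ be a gap. There are a compact $K\subset\mathbb R$, a one-to-one Lipschitz map $\gamma:K\to\mathbb R^{k+1}$ and a continuous $T:K\to[0,1]$ with the following property. If $K(x)$ is the set of $s\in K$ maximizing $\gamma(s)\cdot u(x)$, then*

$$\tau(x,y)\in T(K(x))\quad\text{for a.e. }(x,y)\in X\times G .$$

*Proof.* Consider the maximization of $N^{-1}\sum_{i=1}^N\bar E(q_i)$ over $0\le q_1\le\dots\le q_N\le1$, subject to $C(q_i)\le B(i/N)$. Using $q_i$ on $(i/N,(i+1)/N]$ shows that the supremum is at most $\bar P(\eta)+\|f\|_1/N$. By the multiplier theorem, there are $\nu_i\in[0,\infty)^k$ such that

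$$\mathscr L(q)=\sum_{i=1}^N\left[\bar E(q_i)/N+\nu_i\cdot(B(i/N)-C(q_i))\right]\le\bar P(\eta)+\|f\|_1/N$$

for all increasing $N$-tuples $q$. The tuple $q_i=\eta_{i/N}$ has $\mathscr L(q)\ge\bar P(\eta)$.

Define

$$p^i=\Big(\frac{N+1-i}N,\ \sum_{l=i}^N\nu_l\Big)\quad(1\le i\le N+1),\qquad g(x,y,p)=f(x)\beta(y)p_0-\sum_{j=1}^ka_j(x)p_j .$$

Let $\Lambda_N$ be the set of the points $p^i$. It contains $0$ and is totally ordered componentwise. Up to an additive constant,

$$\mathscr L(q)=\iint g(x,y,p^{i(x,y)})\,dx\,dy,$$

where $i(x,y)$ is the first $i$ with $q_i(x)>y$, or $N+1$ if there is none.

Since $\beta$ is decreasing, the least $i$ maximizing $g(x,y,p^i)$ is increasing in $y$. It therefore arises, a.e., from an increasing tuple. Let $p_N(x,y)$ denote $p^{i(x,y)}$ for the tuple $q_i=\eta_{i/N}$. It follows that

$$\iint\Big[\max_{p\in\Lambda_N}g(x,y,p)-g(x,y,p_N(x,y))\Big]\,dx\,dy\le\|f\|_1/N .$$

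Pass to a subsequence along which this integrand tends to $0$ a.e. and $\Lambda_N$ converges in Kuratowski's sense to a closed set $\Lambda$. Thus every point of $\Lambda$ is a limit of points of $\Lambda_N$, and every cluster point of such points lies in $\Lambda$. In particular, $\Lambda$ is totally ordered.

Let $\sigma$ be the slope of $\bar b$ on $G$. Fix $(x,y)\in X\times G$ at which the integrand tends to $0$. Since $0\in\Lambda_N$, we have $g(x,y,p_N(x,y))\ge-o(1)$. So $p_N(x,y)$ has a cluster point $p\in\Lambda$ whose coordinate sum is at most

$$c=1+\sigma\max f\big/\min_{j,x}a_j(x).$$

This $p$ maximizes $g(x,y,\cdot)$ on $\Lambda$, and $p_0=1-\tau(x,y)$ by (2.1).

On the totally ordered set $\Lambda$, the coordinate sum $s$ is an isometry for the $\ell^1$ distance. Let $K$ be the set of its values not exceeding $c$. If $p\in\Lambda$ has sum $s\in K$, put $\gamma(s)=(\sigma p_0,-p_1,\dots,-p_k)$ and $T(s)=1-p_0$. These have the stated properties. ∎

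We also record a consequence of (2.1):

$$\text{if }\eta(x,t)\in G\text{ for some }t,\text{ then }\tau(x,\cdot)\text{ is not a.e. constant on }G. \tag{4.1}$$

For $v\in\mathbb R^{k+1}$, let

$$Z_v=\{x\in(0,1)^n:\ v\cdot u(x)=0\ \text{ and }\ \nabla(v\cdot u)(x)=0\}.$$

For $n\ge2$, we call $u$ *nondegenerate* if it is positive on $X$, is real analytic on a neighborhood of $X$, and no $Z_v$ with $v\ne0$ contains a $C^1$ submanifold of dimension $n-1$.

The next proof begins by differentiating a maximum, a device standard in optimal transport [8].

**LEMMA 4.2.** *Let $n\ge2$, let $u$ be nondegenerate, and let $K$ and $\gamma$ be as in Lemma* 4.1. *There are countably many Borel sets $W_l\subset K\times K\times\mathbb R^{n-2}$ and Lipschitz maps $h_l:\mathbb R^n\to\mathbb R^n$, with $h_l$ bi-Lipschitz on $W_l$ and $h_l(W_l)\subset X$, such that the following holds for a.e. $x$. Whenever $s$ and $s'$ are distinct members of $K(x)$, there are $l$ and $z$ with $(s,s',z)\in W_l$ and $x=h_l(s,s',z)$. In particular, $K(x)$ is countable for a.e. $x$.*

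*Proof.* The function $\varphi(x)=\max_{s\in K}\gamma(s)\cdot u(x)$ is Lipschitz, hence differentiable at almost every interior point $x$. At such a point, for each $s\in K(x)$, the function $\varphi-\gamma(s)\cdot u$ attains its minimum $0$ and so has zero gradient. Thus distinct $s,s'\in K(x)$ give

$$x\in Z_v,\qquad v=\gamma(s)-\gamma(s')\ne0 .$$

The set $\{(v,x):v\ne0,\ x\in Z_v\}$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. Apply the $C^1$ cell decomposition theorem [4, Chaps. 3 and 7], [5, §4], listing the coordinates of $v$ first. It expresses this set as a finite union of cells, each mapped by a coordinate projection onto an open set, with a $C^1$ inverse. The nonempty fibers of a cell over $v$ are $C^1$ manifolds, whose dimension is the number of $x$-coordinates retained by the projection. By nondegeneracy, that number is at most $n-2$.

Cover each of these open sets by countably many closed balls contained in it. On each ball the inverse is Lipschitz. Extending these maps and adding dummy variables, we obtain countably many Lipschitz maps $g:\mathbb R^{k+1}\times\mathbb R^{n-2}\to\mathbb R^n$ such that, for each $v\ne0$, the sets $g(v,\mathbb R^{n-2})$ cover $Z_v$.

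Extend $\gamma$ to a Lipschitz map on $\mathbb R$, and for each $g$ let

$$h(s,s',z)=g(\gamma(s)-\gamma(s'),z).$$

By Rademacher's theorem and the area formula [7, 3.2.3], the points at which $h$ lacks an invertible derivative have a null image. The other points are covered by countably many Borel sets on which $h$ is bi-Lipschitz [7, 3.2.2]. Intersecting these sets with $K\times K\times\mathbb R^{n-2}$ and with $h^{-1}(X)$ gives the $W_l$.

For a given $x$, each $l$ accounts for at most one pair $(s,s')$. This proves the last assertion. ∎

The proof of the next theorem follows Lindenstrauss's extreme point approach to Lyapunov's theorem [12]; see also Kingman and Robertson [10]. Perturbations which leave several marginals unchanged are used in [9] and [11]. Here the product coordinates needed for such a perturbation are not given in advance. They are supplied by Lemma 4.2.

**THEOREM 4.3.** *Let $n\ge2$ and $k\ge1$, and let $u$ be nondegenerate. Then a best schedule exists for every detection function and every budget. In fact, every extreme point of $\mathscr M$ is best.*

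*Proof.* By Lemma 2.1 and the Krein–Milman theorem, $\mathscr M$ has an extreme point. Let $\eta$ be one, and suppose that it is not best. Then $\eta$ takes values in some gap $G=(y_0,y_1)$ on a set of positive measure. Apply Lemmas 4.1 and 4.2, and define the Borel function

$$\mu(x,t)=|\{y\in G:\tau(x,y)=t\}| .$$

For a.e. $x$, the function $\tau(x,\cdot)$ takes its values a.e. on $G$ in the countable set $T(K(x))$. By (4.1), for a set of $x$ of positive measure, at least two of these values have $\mu(x,t)>0$. Lemma 4.2 therefore yields a map $h=h_l$, a number $\varepsilon>0$ and a bounded Borel set $W\subset W_l$ of positive measure such that

$$T(s)<T(s'),\qquad\mu(h(w),T(s))\ge\varepsilon,\qquad\mu(h(w),T(s'))\ge\varepsilon \tag{4.2}$$

for all $w=(s,s',z)\in W$.

Given a Borel function $\zeta:W\to[-\varepsilon,\varepsilon]$, put

$$\eta^\pm(x,t)=\eta(x,t)\pm\zeta(w)\quad\text{if }x=h(w),\ w=(s,s',z)\in W,\ T(s)<t\le T(s'),$$

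and $\eta^\pm=\eta$ elsewhere. By (2.1) and (4.2), the values of $\eta$ being altered lie in $[y_0+\varepsilon,y_1-\varepsilon]$. Moreover, $\eta(x,\cdot)$ jumps by at least $\varepsilon$ at $T(s)$ if $T(s)>0$, and at $T(s')$ if $T(s')<1$. Hence $\eta^+$ and $\eta^-$ are schedules.

Let $U(w)=u(h(w))\,|\det Dh(w)|$. Since $\bar b$ is affine on $[y_0,y_1]$, a change of variables shows that $\bar E(\eta^\pm_t)=\bar E(\eta_t)$ and $C(\eta_t^\pm)=C(\eta_t)$, provided that

$$\int_W\zeta(w)\,U(w)\left[1_{\{T(s)<t\}}-1_{\{T(s')<t\}}\right]dw=0. \tag{4.3}$$

We construct a nonzero $\zeta$ which satisfies (4.3) for all $t$. Let $m=2k+3$, and write $w_{ij}=w+(i\delta,j\delta,0)$ for $1\le i,j\le m$. By continuity of translation in $L^1$, for small $\delta>0$ the set of $w$ with all $w_{ij}\in W$ has positive measure. Choose a Borel subset $Q$ of it with positive measure and diameter less than $\delta$. The $m^2$ translates of $Q$ are then disjoint.

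For $w\in Q$, consider the system

$$\sum_j\zeta_{ij}U(w_{ij})=0\quad\text{for each }i,\qquad\sum_i\zeta_{ij}U(w_{ij})=0\quad\text{for each }j .$$

It has $2m(k+1)<m^2$ scalar equations in $m^2$ unknowns. Gaussian elimination gives a solution, Borel in $w$, with $\max|\zeta_{ij}|=\varepsilon$. Set $\zeta(w_{ij})=\zeta_{ij}$, and $\zeta=0$ off the translates of $Q$. The first coordinate of $w_{ij}$ does not depend on $j$, and the second does not depend on $i$. So (4.3) holds for every $t$.

Thus $\eta^\pm\in\mathscr M$ and $\eta=(\eta^++\eta^-)/2$. Since $h$ is bi-Lipschitz on $W$ and $T(s)<T(s')$, the schedules $\eta^+$ and $\eta^-$ differ on a set of positive measure. This contradicts the choice of $\eta$. ∎

**PROPOSITION 4.4.** *Let $n\ge2$ and $d\ge2k+3$, and let $\mathscr P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{k+1}$ of degree at most $d$. Outside a proper algebraic subset of $\mathscr P$, every map which is positive on $X$ is nondegenerate. Hence nondegenerate data are dense in every $\mathscr D^r$.*

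*Proof.* Let $L=k+2$. The values and gradients of a polynomial of degree at most $2L-1$ can be prescribed freely at $L$ distinct points. To see this, multiply an arbitrary affine function by the squares of $L-1$ affine functions, each vanishing at one of the other points but not at the point in question.

Thus, for fixed $v\ne0$ and distinct $x^1,\dots,x^L\in(0,1)^n$, the requirement that all $x^i$ lie in $Z_v$ imposes $(n+1)L$ independent linear conditions on $u\in\mathscr P$. The semialgebraic set of all such $(u,v,x^1,\dots,x^L)$ has dimension at most

$$\dim\mathscr P-(n+1)L+(k+1)+nL=\dim\mathscr P-1 .$$

Its projection to $\mathscr P$ therefore lies in a proper algebraic subset. Outside that subset, each $Z_v$ with $v\ne0$ has at most $k+1$ points. The density assertion follows because polynomials are dense in $C^r(X)$. ∎

No such condition is available when $n=1$ and $k\ge2$. A hypersurface is then a point, and at every point some nontrivial combination of three differentiable functions vanishes with its derivative. On a line, existence can instead be restored by rough perturbations.

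**PROPOSITION 4.5.** *Let $n=1$. There is a dense subset of $\mathscr D^1$ whose members admit a best schedule for every detection function and every budget.*

*Proof.* Let $u^0$ be a polynomial map which is positive on $X$. Let $h_l=1/l!$, and let $e_l$ be the unit coordinate vector with index $l$ modulo $k+1$. For small $\varepsilon>0$, put

$$u(x)=u^0(x)+\varepsilon\sum_{l\ge1}h_l^{3/2}\cos(\pi x/h_l)\,e_l .$$

Such data are dense in $\mathscr D^1$. Write $\Delta_l\phi(x)=\phi(x+h_l)-2\phi(x)+\phi(x-h_l)$. The terms with index below $l$ contribute $O(h_l^2h_{l-1}^{-1/2})$ to $\Delta_lu$, and those above $l$ contribute $O(h_{l+1}^{3/2})$. Hence, uniformly on $X$,

$$\Delta_lu=-4\varepsilon h_l^{3/2}\left[\cos(\pi x/h_l)\,e_l+o(1)\right]. \tag{4.4}$$

By Lemmas 2.1 and 4.1 and (4.1), it suffices to show that $K(x)$ is a single point for a.e. $x$. Suppose not. By a countable covering, there are points $p^1,p^2$, a number $\delta>0$, an index $j$ with $|p^1_j-p^2_j|\ge20\delta$, and a set $Z$ of positive measure with this property: for $x\in Z$, the set $\gamma(K(x))$ meets the closed $\delta$-balls about both $p^1$ and $p^2$. Define

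$$\psi_i(z)=\max\{(p-p^i)\cdot z:\ p\in\gamma(K),\ |p-p^i|\le\delta\}.$$

Each $\psi_i$ is convex and $\delta$-Lipschitz. With $\phi_i=\psi_i\circ u$,

$$(p^1-p^2)\cdot u=\phi_2-\phi_1\quad\text{on }Z. \tag{4.5}$$

Choose an interval $I\subset X$ with $|Z\cap I|\ge|I|/2>0$. Convexity gives $\Delta_l\phi_i\ge-\delta|\Delta_lu|$, and so $|\Delta_l\phi_i|\le\Delta_l\phi_i+2\delta|\Delta_lu|$. Since $\phi_i$ is locally Lipschitz, $\int_I\Delta_l\phi_i=O(h_l^2)$. By (4.4),

$$\int_I|\Delta_l(\phi_2-\phi_1)|\,dx\le4\varepsilon h_l^{3/2}\left(4\delta|I|+o(1)\right). \tag{4.6}$$

The set of $x\in Z\cap I$ for which $x+h_l$ or $x-h_l$ lies outside $Z$ has measure $o(1)$. Also $|\cos|\ge\cos^2$, and $\int_{Z\cap I}\cos^2(\pi x/h_l)\,dx\to|Z\cap I|/2$. Let $l\to\infty$ with $l\equiv j$ modulo $k+1$. By (4.4) and (4.5), the left side of (4.6) is at least $4\varepsilon h_l^{3/2}(5\delta|I|-o(1))$. This is a contradiction. ∎

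**COROLLARY 4.6.** *Fix a detection function $b$ and integers $n\ge1$, $k\ge1$ and $r\ge0$. The following are equivalent:*

(a) *For some budget, the data which admit no best schedule contain a nonempty open subset of $\mathscr D^r$.*

(b) *The function $b$ is not concave, $k\ge2$, $n=1$ and $r\ge2$.*

*Proof.* If (b) holds, take $\mathscr U$ from Theorem 3.2. Then $\mathscr U\cap\mathscr D^r$ is open in $\mathscr D^r$ and contains polynomials, so (a) holds.

Suppose that (b) fails. If $b$ is concave, a best schedule always exists by Lemma 2.1. If $k=1$, one always exists by [16, Theorem 4.3]: follow the uniformly optimal schedule at cost $B(t)$ until its maximal cost is reached. If $n\ge2$, existence holds on a dense set by Theorem 4.3 and Proposition 4.4. If $n=1$ and $r\le1$, it holds on a dense set by Proposition 4.5. ∎

*Example* 4.7. The condition on the sets $Z_v$ cannot be omitted from Theorem 4.3 in any dimension. The construction adapts the two-to-one device behind known counterexamples to purification [13].

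Let $b$ be the threshold function, $k=n+1$, $a=(1,1+x_1,\dots,1+x_n)$ and $f=\sum_ja_j$. Let $\xi_0:[0,1)\to X$ be a measure-preserving Borel isomorphism modulo null sets, and put

$$\xi(t)=\xi_0(\{2t\}),\qquad B(t)=\int_0^ta(\xi(s))\,ds .$$

Giving $x$ effort $\frac12$ at each of the two times $t$ with $\xi(t)=x$ exhausts every budget at every time. Since $\bar E=\sum_jC_j$, a best schedule must do the same. By Lemma 2.1, it has the form $\eta(x,t)=1_{\{\tau(x)<t\}}$ a.e.

Regard $x$ as uniformly distributed on $X$. The equalities $C(\eta_t)=B(t)$ say that $\tau$ is uniform on $[0,1]$ and that the conditional mean of $x$ given $\tau$ is $\xi(\tau)$. But $\xi(\tau)$ has the same distribution as $x$, hence the same second moment. So $x=\xi(\tau(x))$ a.e., and $\tau(\xi(t))=t$ for a.e. $t$. This is impossible, since $\xi(t)=\xi(t+\frac12)$.
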